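# Submodular Function Minimization from Comparisons Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an arbitrary real-valued submodular function on $n$ elements can be minimized exactly without observing any of its values. Our randomized algorithm asks only which of two sets has the smaller value, and it asks $2^{O(\log^8 n)}$ such questions. No symmetry, integrality or bound on the range is assumed. If differences of values can be read to $O(\log\log n)$ significant bits, polynomially many queries suffice. Both results bound the number of queries; the computation between queries is exponential.

## 1 Introduction

Many estimators with dependent regularizers, including the graph-guided LASSO and total variation denoising, reduce to the minimization of submodular functions. Koepke and Meila [1] develop this connection through the minimum norm vector of the base polytope. The signs of this vector identify the minimizers, and they are unchanged when the norm is reweighted (see also Fujishige [2]). Koepke and Meila suggest that this freedom might relieve the numerical difficulties of the minimum norm algorithm.

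We take up the question behind that suggestion: how much numerical information about a submodular function is needed to minimize it? Polynomial algorithms for the general problem add and subtract function values, and they rely on precise cancellation in the resulting sums. The minimizers, however, depend only on how the function orders the sets.

Our primary contribution is to show that a quasi-polynomial number of questions about this order is enough. To our knowledge, no subexponential bound was previously known for general real-valued submodular functions. Reweighting is again the main tool, but our weights are random and are placed on the candidate solutions.

## 2 Background and Outline of Main Results

Let $|V|=n$, and let $f:2^V\to\mathbb R$ be submodular:
$$f(S)+f(T)\ge f(S\cap T)+f(S\cup T).$$
A *comparison* of $S$ and $T$ returns the sign of $f(S)-f(T)$.

**Theorem 1 (Comparisons).** *There is a randomized algorithm that, for every submodular $f$, makes $2^{O(\log^8 n)}$ comparisons and returns an exact minimizer with probability at least $1-2^{-n}$.*

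**Theorem 2 (Low Precision).** *There is an absolute constant $c_0$ with the following property. Suppose an oracle returns $f(S)-f(T)$ with relative error at most $1/\lceil c_0\ln^3 n\rceil$. Then $n^{O(1)}$ calls suffice to find an exact minimizer with probability at least $1-2^{-n}$.*

Theorem 1 also applies to any unknown strictly increasing transformation of a submodular function. We do not obtain a polynomial number of comparisons, and we do not obtain a subexponential running time.

### 2.1 Outline

Section 3 reduces exact minimization to approximate minimization on ring families. Section 4 is the core of the paper. It shows that comparisons, together with rough estimates of the values, allow us to eliminate many candidate minimizers at once. Section 5 supplies the rough estimates from comparisons, and Section 6 assembles the results. The lemmas are proved in Appendix A.

### 2.2 Related Work

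With exact values, Ene and Nguyen [3] minimize $f$ using $O(n^2\log n)$ evaluations. Fully combinatorial algorithms, most recently that of Kamiyama [4], avoid multiplication. They still compare *sums* of values, which our model does not permit.

Balcan, Vitercik and White [5] studied the learning of submodular functions from comparisons. Cohen-Addad et al. [6] studied optimization in this model, including minimum cuts. Their general query bound also allows exponential computation, and it requires an objective that is linear in few unknown weights. A general submodular function has exponentially many parameters. Fox and Woodruff [7] treat symmetric submodular functions. For integer values in $[-M,M]$, the $n^{O(M)}$-query algorithm of Chakrabarty, Graur, Jiang and Sidford [8] can be run with comparisons.

We borrow several ideas:

- Section 3 follows the implication framework of Iwata, Fleischer and Fujishige [9].
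- Discarding a fraction of the surviving candidates is the halving method of Littlestone [10].
- Lemma 6 uses the dyadic decomposition familiar from the Rademacher–Menshov inequality and from private continual counting [11].
- The recursion in Lemma 8 is a quantitative form of the near-unanimity interpolation of Baker and Pixley [12].

### 2.3 Some Formalities

We assume that $n$ is large, since otherwise we can sort all sets. Throughout,
$$\nu=n+1,\quad \varepsilon=\nu^{-4},\quad B=\ln n,\quad k=\lceil c_0\ln^3 n\rceil,\quad q=1+\tfrac1k,\quad \delta=\tfrac{10}{k}.$$
The constant $c_0$ is fixed in Section 4. Let $\Lambda=\{\varepsilon q^\ell:\ell=0,1,\dots\}\cap[\varepsilon,1]$, and let $J=|\Lambda|=O(k\log n)$.

Write $g=f-\min f$. Since $g\ge0$, submodularity gives
$$g(S\cup T)\le g(S)+g(T),\qquad g(S\cap T)\le g(S)+g(T).\tag{1}$$
A *ring* is a family $\mathcal L\subseteq2^V$ closed under union and intersection. We write $M(\mathcal L)=\max_{S\in\mathcal L}g(S)$. All rings below are known to the algorithm.

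Let $C_0\subset\dots\subset C_r$ be a maximal chain $C$ in $\mathcal L$. By maximality, each $R\in\mathcal L$ either contains or misses each block $C_a\setminus C_{a-1}$. Put $e_a(R)=1$ in the first case and $e_a(R)=0$ in the second, with $e_0=1$ and $e_{r+1}=0$. Define
$$\chi^C_S(R)=\begin{cases}e_a(R)-e_{a+1}(R)&\text{if }S=C_a,\\0&\text{if $S$ is not on the chain.}\end{cases}$$
The next lemma restates Edmonds' greedy bound and the Lovász extension in the form we need.

**Lemma 3 (Chains).**

**I.** *For every maximal chain $C$ and every $R\in\mathcal L$, we have $\sum_S g(S)\chi^C_S(R)\le g(R)$.*

**II.** *Let $\lambda:\mathcal L\to[0,\infty)$ have total weight $|\lambda|>0$, and put $u_i=\sum_{R\ni i}\lambda(R)$. The sets $\{i:u_i>t\}$, for $0\le t<|\lambda|$, belong to $\mathcal L$. Let $C(\lambda)$ be the first maximal chain containing them, in some fixed list of the maximal chains. Then*
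$$m_S(\lambda)=\sum_R\lambda(R)\,\chi_S^{C(\lambda)}(R)$$
*is a nonnegative Lipschitz function of $\lambda$, and $\sum_S m_S(\lambda)=|\lambda|$.*

## 3 From Approximate to Exact Minimization

An *approximate solver* takes a nonempty ring $\mathcal L$ and returns some $X\in\mathcal L$. If $\mathcal L$ contains a minimizer of $f$ and $M(\mathcal L)>0$, we require that
$$g(X)<M(\mathcal L)/\nu^2\tag{2}$$
with probability at least $1-4^{-n}$.

Introduce a symbol $s$ that belongs to every set and a symbol $t$ that belongs to none. For $i\in V\cup\{s\}$ and $j\in V\cup\{t\}$, let $\mathcal L_{ij}=\{S\in\mathcal L:i\in S,\ j\notin S\}$. Both $\mathcal L_{ij}$ and $\mathcal L\setminus\mathcal L_{ij}$ are rings.

> **Algorithm 1: FindImplications**
>
> Start with $\mathcal L=2^V$. While $\mathcal L\ne\emptyset$:
>
> 1. Run the approximate solver on every nonempty $\mathcal L_{ij}$, obtaining $X_{ij}$.
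> 2. Choose a pair for which $f(X_{ij})$ is largest, and remove $\mathcal L_{ij}$ from $\mathcal L$.
>
> Return the best of all the sets $X_{ij}$ obtained.

**Theorem 4 (Correctness of Algorithm 1).** *Algorithm 1 calls the solver at most $\nu^4$ times. It returns a minimizer with probability at least $1-2^{-n}$.*

*Proof.* Each of the $\nu^2$ pairs is chosen at most once, which bounds the number of calls. The probability that any call fails is at most $\nu^44^{-n}\le2^{-n}$. Suppose that none fails.

Consider an iteration in which $\mathcal L$ contains all minimizers and $M(\mathcal L)>0$. Every $S\in\mathcal L$ can be written as
$$S=\bigcup_{i\in S}\ \bigcap_{j\notin S}X_{ij},$$
where the ranges include $s$ and $t$ respectively. By (1), the chosen pair has $g(X_{ij})\ge M(\mathcal L)/\nu^2$. By (2), $\mathcal L_{ij}$ contains no minimizer, so all minimizers survive the iteration.

The ring eventually becomes empty. Hence some iteration has $M(\mathcal L)=0$, and every set obtained in that iteration is a minimizer. ∎

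## 4 Random Weights and the Elimination of Candidates

Fix a ring $\mathcal L$ containing a minimizer $R^*$, and scale $g$ so that $0\le g\le1$ on $\mathcal L$. In this section we may request a *label* $\gamma\in\Lambda$ for a set $S$. The label is *accurate* if
$$\gamma\le g(S)\le(1+\delta)\gamma .$$
A set with $g(S)<\varepsilon$ has no accurate label. Our aim is a search procedure that forces an inaccurate label. If labels are accurate whenever that is possible, such a procedure finds a set with $g(S)<\varepsilon$.

Let $\mathcal C\subseteq\mathcal L$ be a family of candidates for $R^*$, and let $\mu$ be uniform on $\mathcal C$. If the values were known, we could evaluate the chain $C(\mu)$. By Lemma 3.II, the lower bound in Lemma 3.I, averaged over the candidates, is a convex combination of the values on this chain. Unless one of those values is small, many candidates have a positive lower bound and can be discarded.

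With labels, a candidate can be discarded only if its bound is positive for *every* consistent assignment of values. The bound is a signed sum of up to $\nu$ terms, so the errors of the labels can accumulate. We control them by perturbing $\mu$.

### 4.1 Gaussian Reweighting

For $x,x':\mathcal C\to\mathbb R$, put $\langle x,x'\rangle=\sum_R\mu(R)x(R)x'(R)$. Let $\mathcal Q$ be the set of positive semidefinite matrices indexed by $\mathcal C$ whose diagonal entries are at most $B$. For $Q\in\mathcal Q$, define the seminorm
$$\|x\|_Q^2=\sum_{R,R'}\mu(R)\mu(R')\,x(R)\,x(R')\,Q(R,R').$$
A *$Q$-chain* is the random chain $C=C(\mu e^G)$, where $G$ is a centered Gaussian vector with covariance $Q$. For a family $I\subseteq\mathcal L$, let
$$x_I(R)=\mathbb E\Big[e^{G(R)}\sum_{S\in I}\chi^C_S(R)\Big].\tag{3}$$
Since $\mathbb E e^{2G(R)}\le n^2$, the variable inside the expectation has second moment at most $\nu^4$.

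We use the parameters
$$\eta_0=\Big(\frac{\varepsilon}{16\nu^2}\Big)^2,\quad K=\nu\Big\lceil\frac{3n}{\eta_0}\Big\rceil,\quad \eta=\frac{\varepsilon}{16K\nu},\quad T=\Big\lceil\Big(\frac{2BK\nu^4}{\varepsilon\eta}\Big)^2\Big\rceil,$$
$$\beta=2\sqrt{\ln(Kn/\varepsilon)},\qquad h=\lceil\log_2KT\rceil+1,\qquad \kappa=\delta h\sqrt{J/B}.$$
The numbers $K$ and $T$ are polynomial in $n$ and do not depend on $k$. Thus $\kappa(\beta+2)=O(\log^{3/2}n/\sqrt k)$, and we fix $c_0$ so that
$$\kappa(\beta+2)\le\tfrac12.\tag{4}$$

**Lemma 5 (Smoothing).** *Let $Q\in\mathcal Q$. Partition $\mathcal L$ into at most $K$ families $I$, choose $\gamma_I\in[\varepsilon,1]$, and put $F=\sum_I\gamma_I\langle x_I,1\rangle$. Then:*

**I.** *$F\ge\varepsilon$, and $\sum_I|x_I(R)|\le\nu^2$ for every $R\in\mathcal C$.*

**II.** *$\sum_I\gamma_I\|x_I\|_Q\le(\beta+1)F$.*

Part II controls the errors that the seminorm $\|\cdot\|_Q$ measures. Comparisons force the errors to be monotone within each label. The next lemma shows that one seminorm then measures all of them, even when each candidate chooses its own errors.

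**Lemma 6 (A Common Covariance).** *Let at most $KT$ indices be arranged in at most $J$ lists. For each index $a$, let $\rho_a:\mathcal C\to[0,\delta]$. Suppose that, for every $R$, the numbers $\rho_a(R)$ are nondecreasing along each list. Then there is a $Q^*\in\mathcal Q$ such that*
$$|\langle x,\rho_a\rangle|\le\kappa\|x\|_{Q^*}\qquad\text{for all $a$ and all $x$.}$$

### 4.2 Algorithm

The matrix $Q^*$ depends on the sets queried, and those sets depend on the covariance in use. We resolve this circularity by learning the covariance online.

We use Zinkevich's bound [13]. Consider any sequence of $T$ concave functions, with gradients of norm at most $L$, on a compact convex set of diameter at most $D$. Projected gradient ascent with step $D/(L\sqrt T)$ has average value within $DL/\sqrt T$ of that of the best fixed point.

We equip $\mathcal Q$ with the entrywise inner product weighted by $\mu(R)\mu(R')$. Its diameter is then at most $2B$.

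> **Algorithm 2: Eliminate**
>
> Start with $\mathcal C=\mathcal L$. Perform $16\nu^3/\varepsilon$ epochs, stopping if $\mathcal C$ becomes empty. In each epoch, let $\mu$ be uniform on $\mathcal C$, put $Q_1=0$, and proceed as follows.
>
> 1. For $t=1,\dots,T$:
>
>    **(a)** Draw $K/\nu$ independent $Q_t$-chains. Among their sets, keep one *landmark* for each value of $f$ that occurs. Request a label for each landmark.
>
>    **(b)** Assign each set of $\mathcal L$ to the highest landmark not above it, or to the lowest landmark if there is none. This defines *bins* $I$, with landmarks $L_{t,I}$ and labels $\gamma_{t,I}$. The bin of a set is found by comparisons when it is needed.
>
>    **(c)** From fresh $Q_t$-chains, compute estimates $\hat x_{t,I}(R)\in[-\nu^2,\nu^2]$ of (3) for all bins and candidates, to accuracy $\eta$.
>
>    **(d)** Obtain $Q_{t+1}$ by a projected gradient ascent step on
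>    $$\Gamma_t(Q)=\sum_I\gamma_{t,I}\sqrt{\|\hat x_{t,I}\|_Q^2+\eta^2}.$$
>
> 2. Sort all landmarks of the epoch. Call numbers $\varphi_{t,I}$ *admissible* if $\gamma_{t,I}\le\varphi_{t,I}\le(1+\delta)\gamma_{t,I}$, and if $\varphi_{t,I}\le\varphi_{t',I'}$ whenever $f(L_{t,I})\le f(L_{t',I'})$. Stop if no admissible numbers exist.
>
> 3. Delete every candidate $R$ with $\sigma(R)>\varepsilon/4$, where
>    $$\sigma(R)=\min_{\varphi\text{ admissible}}\ \frac1T\sum_{t,I}\varphi_{t,I}\,\hat x_{t,I}(R).$$

Step 1(c) uses the median-of-means estimator. It estimates a variable of variance at most $\nu^4$ to accuracy $\eta$, with failure probability $p$, from $O(\nu^4\eta^{-2}\log(1/p))$ samples. We take $p=4^{-n}/K$ and use the same samples for all bins and candidates. In total, the algorithm makes at most $P=n^{O(1)}$ comparisons and label requests, whatever labels it receives.

**Theorem 7 (Correctness of Algorithm 2).** *Let the labels be supplied by any rule that depends only on $f$ and on the run so far. With probability at least $1/2$, some label is inaccurate.*

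*Proof.* **Step 1: Sampling.** Call an iteration $t$ *good* if two conditions hold:

- All estimates in step 1(c) are within $\eta$ of the truth.
- Every interval of the $f$-order on $\mathcal L$ that a $Q_t$-chain meets with probability above $\eta_0$ is met by a chain drawn in step 1(a).

Given the past, the first condition fails with probability at most $2^{-n}$. There are at most $4^n$ intervals, so the second fails with probability at most $4^ne^{-3n}\le2^{-n}$. There are polynomially many iterations, so all are good with probability at least $1/2$.

Suppose that all iterations are good and all labels are accurate. We derive a contradiction.

**Step 2: The minimizer survives.** The numbers $\varphi_{t,I}=g(L_{t,I})$ are admissible. Fix $t$. By Lemma 3.I,
$$\mathbb E\Big[e^{G(R^*)}\sum_S g(S)\chi^C_S(R^*)\Big]\le0.\tag{5}$$

The landmark values cut $[0,1]$ into gaps of total length at most 1. Replacing $g(S)$ by the value of its landmark changes nothing if $S$ is tied with that landmark. Otherwise it changes $g(S)$ by at most the length of the gap containing $g(S)$.

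No chain of step 1(a) meets a gap, so a $Q_t$-chain meets any given gap with probability at most $\eta_0$. By Cauchy–Schwarz, the replacement changes (5) by at most $\nu\cdot n\sqrt{\eta_0}\le\varepsilon/16$. Passing to the estimates costs at most $K\eta\le\varepsilon/16$. Hence $\sigma(R^*)\le\varepsilon/8$, and $R^*$ is never deleted.

**Step 3: Many candidates are deleted.** Let $F_t$ be the quantity $F$ of Lemma 5 in iteration $t$. Let $\bar F\ge\varepsilon$ be the average of the $F_t$ over the epoch.

A function bounded by $\eta$ has $Q_t$-seminorm at most $\eta\sqrt B$. Lemma 5.II therefore gives
$$\Gamma_t(Q_t)\le(\beta+1)F_t+K\eta(1+\sqrt B)\le(\beta+1)F_t+\varepsilon/16.$$
Since $\|x\|_Q^2$ is linear in $Q$, each $\Gamma_t$ is concave. Its gradients have norm at most $K\nu^4/(2\eta)$. By the choice of $T$, the average regret is at most $\varepsilon/2$. Thus, for every $Q\in\mathcal Q$,
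$$\frac1T\sum_t\Gamma_t(Q)\le(\beta+2)\bar F.\tag{6}$$

For each candidate $R$, choose an admissible $\varphi$ attaining $\sigma(R)$, and write it as $\gamma_{t,I}(1+\rho_{t,I}(R))$. Group the pairs $(t,I)$ by label, and order each group by the values of its landmarks. The hypotheses of Lemma 6 then hold. With the resulting $Q^*$, (6) and (4) give
$$\begin{aligned}
\langle\sigma,1\rangle&=\frac1T\sum_{t,I}\gamma_{t,I}\big(\langle\hat x_{t,I},1\rangle+\langle\hat x_{t,I},\rho_{t,I}\rangle\big)\\
&\ge\bar F-\frac{\varepsilon}{16}-\frac\kappa T\sum_t\Gamma_t(Q^*)\\
&\ge\frac{\bar F}2-\frac\varepsilon{16}\ \ge\ \frac{7\varepsilon}{16}.
\end{aligned}$$

Lemma 5.I gives $\sigma\le2(\nu^2+K\eta)\le3\nu^2$. So at least a fraction $\varepsilon/(16\nu^2)$ of the candidates have $\sigma>\varepsilon/4$ and are deleted.

After $16\nu^3/\varepsilon$ epochs, at most $2^ne^{-\nu}<1$ candidates remain. This contradicts Step 2. ∎

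## 5 Recovering Labels from Comparisons

We keep the ring $\mathcal L$, and now scale $g$ so that $M(\mathcal L)=1$. The algorithm does not need to know this scale. For $g(S)\ge\varepsilon$, define the *level*
$$\operatorname{lev}(S)=\lfloor\log_q(g(S)/\varepsilon)\rfloor\in\{0,\dots,J-1\}.$$

We would like to guess one reference set on each level and label other sets by comparison with these. The difficulty is that the values of $g$ may skip several levels. Sets just above such a jump can then appear in decreasing order for a very long time, and each one defeats the previous reference set. Submodularity lets us detect these jumps from a few coordinates.

### 5.1 Patterns and Ladders

A *pattern* is a pair $\tau=(W,A)$ with $A\subseteq W\subseteq V$ and $|W|\le2k$. A set $S$ *matches* $\tau$ if $S\cap W=A$. We consider only patterns matched by some member of $\mathcal L$. Their number is $N\le(2n+1)^{2k}$.

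For each pattern, we maintain an *incumbent* $Y_\tau\in\mathcal L$ that matches it. Let $H=\lceil4(k+1)\ln n\rceil$.

**Lemma 8 (Ladders).** *Given $S\in\mathcal L$ and the incumbents, we can construct sets $S=Z_0,Z_1,\dots,Z_r$ in $\mathcal L$, with $r\le H$, such that:*

**I.** *$g(Z_a)\le q\,g(Z_{a+1})$ for all $a<r$.*

**II.** *$Z_r$ is the incumbent of a pattern that $S$ matches.*

*The construction is deterministic and uses $(k+1)^{O(H)}$ comparisons.*

We call this sequence the *ladder* of $S$. Along it, the level drops by at most one at each step.

### 5.2 Algorithm

A *guess* has two parts:

- an assignment of levels in $\{0,\dots,J-1\}$ to the incumbents, nondecreasing in $f$;
- a list of at most $J$ triples, each consisting of a request number, a ladder position and a level.

Once the incumbents are sorted, there are at most $(N+1)^J\,(P(H+1)J+1)^J$ guesses.

A guess answers the label requests of a run of Algorithm 2 as follows. On a request for $S$, construct its ladder. If the number of this request appears in the list, *tag* the indicated ladder set, if it exists, with the indicated level. Then return $\varepsilon q^\ell$, where $\ell$ is the largest guessed level among:

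- the incumbents of the patterns that $S$ matches;
- the sets $Z$ tagged in this run that satisfy $f(Z)\le f(S)$.

> **Algorithm 3: SolveByComparisons**
>
> Choose the initial incumbents arbitrarily. Perform $4NJ+32n$ rounds:
>
> 1. Draw the random numbers for one run of Algorithm 2.
> 2. Run Algorithm 2 once for every guess, always with these random numbers.
> 3. Replace each $Y_\tau$ by the best set matching $\tau$ among $Y_\tau$ and all requested sets and ladder sets of the round.
>
> Return the incumbent of the empty pattern.

**Theorem 9 (Correctness of Algorithm 3).** *Algorithm 3 is an approximate solver, and it makes $2^{O(\log^8n)}$ comparisons.*

*Proof.* Call a round *successful* if, at its end, some incumbent has $g<\varepsilon$ or has dropped to a lower level. We show that each round is successful with probability at least $1/2$, given the past. We may assume that all incumbents start the round with $g\ge\varepsilon$.

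Consider the following labelling rule, which knows $g$. It assigns the true levels to the incumbents. On a request for $S$, it computes $\ell$ as above, using the sets it has tagged so far.

If $\ell\le\operatorname{lev}(S)-2$, then the ladder of $S$ ends at a level no higher than $\operatorname{lev}(S)-2$. By Lemma 8, the ladder contains a set of level exactly $\operatorname{lev}(S)-1$. The rule tags this set with its true level, which raises $\ell$ to $\operatorname{lev}(S)-1$. No set of that level was tagged earlier, since $\ell$ would then have been larger. So the rule creates at most $J$ tags.

If the rule meets a requested set or ladder set with $g<\varepsilon$, it answers $\varepsilon$ from then on.

For every choice of the random numbers, some guess reproduces the run of this rule up to its first encounter with a set having $g<\varepsilon$. If there is such an encounter, the round is successful.

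Otherwise the guess reproduces the whole run, and every answer has $\ell\ge\operatorname{lev}(S)-1$. An answer with $\ell\le\operatorname{lev}(S)$ is accurate, since $q^2\le1+\delta$. An answer with $\ell>\operatorname{lev}(S)$ cannot come from a tagged set, so it comes from the incumbent of a pattern that $S$ matches. That incumbent drops to a lower level in step 3.

Thus an inaccurate label makes the round successful. By Theorem 7, this happens with probability at least $1/2$.

Fewer than $NJ$ drops can occur while all incumbents have $g\ge\varepsilon$. By the Chernoff bound, at least a quarter of the rounds are successful, except with probability at most $e^{-2n}\le4^{-n}$. The returned set, which is the best incumbent, then has $g<\varepsilon$. This implies (2).

Finally, $J$, $H$ and $\log N$ are all $O(k\log n)=O(\log^4n)$. The logarithm of the number of comparisons is therefore $O(J\log N+H\log k)=O(\log^8n)$. ∎

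## 6 General Minimization

*Proof of Theorem 1.* Use Algorithm 3 as the solver in Algorithm 1, and apply Theorems 4 and 9. ∎

*Proof of Theorem 2.* The oracle gives correct signs, so it provides comparisons. By Theorem 4, it suffices to construct an approximate solver that makes polynomially many calls. Let $\mathcal L$ contain a minimizer.

We first find the scale. All maximal chains of $\mathcal L$ have the same blocks. For a block $E$, the sets $S\in\mathcal L$ with $S\cap E=\emptyset$ and $S\cup E\in\mathcal L$ form a ring. By submodularity, $f(S\cup E)-f(S)$ lies between its values at the largest and the smallest such $S$.

Let $\Delta$ be the largest absolute value among these at most $2n$ extreme differences. Any two members of $\mathcal L$ are joined by at most $n$ removals and additions of blocks, so $\Delta\le M(\mathcal L)\le n\Delta$. Multiplying the oracle's estimate of $\Delta$ by $2n$ gives a number $\hat M\in[M(\mathcal L),4nM(\mathcal L)]$. If $\hat M=0$, return any set. Otherwise divide $g$ and all oracle answers by $\hat M$.

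Now proceed in rounds. Let $Y$ be the best set seen before the round. For each $a\in\Lambda$, run Algorithm 2 with the following labels. On a request for $S$, let $\hat g$ be $a$ plus the oracle's estimate of $g(S)-g(Y)$. Return the largest element of $\Lambda$ not exceeding $\hat g/(1+3/k)$, or $\varepsilon$ if there is none.

If $g(Y)\ge\varepsilon$, then some $a$ satisfies $a\le g(Y)\le qa$. For this $a$, every $S$ with $g(S)\ge\max(\varepsilon,g(Y)/2)$ satisfies $|\hat g-g(S)|\le3g(S)/k$. Its label is accurate, because
$$q\,\frac{1+3/k}{1-3/k}\le1+\delta\qquad\text{for }k\ge20.$$
By Theorem 7, the round sees a set with $g<\max(\varepsilon,g(Y)/2)$ with probability at least $1/2$.

After $O(n)$ rounds, the best set has $g<\varepsilon$ with probability at least $1-4^{-n}$. In the original units, its value of $g$ is below $4n\varepsilon M(\mathcal L)\le M(\mathcal L)/\nu^2$. This is (2). ∎

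We can now return to the vector with which we began.

**Corollary 10 (Signs of the Weighted Minimum Norm Vector).** *Let $f(\emptyset)=0$, let $w_i>0$, and let $z^*$ minimize $\sum_i z_i^2/w_i$ over the base polytope of $f$. The signs of all coordinates of $z^*$ can be found with probability $1-2^{-\Omega(n)}$ from $2^{O(\log^8n)}$ comparisons.*

*Proof.* The sets $\{i:z_i^*<0\}$ and $\{i:z_i^*\le0\}$ are the smallest and largest minimizers of $f$ [1, 2]. For each $i$, apply Theorem 1 to the sets containing $i$ and to the sets omitting $i$. The sign of $z_i^*$ is the sign of the first minimum minus the second. ∎

## 7 Conclusion

Quasi-polynomially many comparisons suffice to minimize any submodular function. Two properties are responsible. Errors that respect the order of the sets can be smoothed away by reweighting the candidates at random, and large jumps in value can be detected from a few coordinates.

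Two questions remain open. The first is whether polynomially many comparisons suffice; in our algorithm, the superpolynomial cost arises entirely in Section 5. The second is whether the running time can be made subexponential, which would require replacing the explicit list of candidates in Algorithm 2.

## Appendix A: Proofs

**Proof of Lemma 3.** **(I)** Summation by parts gives
$$\sum_S g(S)\chi_S^C(R)=g(C_0)+\sum_{a=1}^r e_a(R)\big(g(C_a)-g(C_{a-1})\big).$$
If $e_a(R)=1$, submodularity bounds the $a$th term by $g(C_a\cap R)-g(C_{a-1}\cap R)$. If $e_a(R)=0$, both expressions vanish. Since $C_0\subseteq R\subseteq C_r$, the resulting upper bound telescopes to $g(R)$.

**(II)** The set $\{i:u_i>t\}$ is the union of the sets $\bigcap\mathcal A$ over all subfamilies $\mathcal A$ of weight greater than $t$. It therefore belongs to $\mathcal L$.

The vector $u$ is constant on each block of $C(\lambda)$. Its values $u_{(a)}$ on the blocks are nonincreasing, because the chain contains every level set. Put $u_{(0)}=|\lambda|$ and $u_{(r+1)}=0$. Then $m_{C_a}=u_{(a)}-u_{(a+1)}$.

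Consequently, for every $S\in\mathcal L$, the number $m_S$ is the length of $\{t\in[0,|\lambda|):\{i:u_i>t\}=S\}$. That is,
$$m_S(\lambda)=\Big(\min_{i\in S}u_i-\max_{j\notin S}u_j\Big)_+,$$
where an empty minimum is $|\lambda|$ and an empty maximum is $0$. The assertions follow. ∎

**Proof of Lemma 5.** Factor $Q(R,R')=\psi(R)\cdot\psi(R')$, and write $G(R)=y\cdot\psi(R)$ for a standard Gaussian vector $y$. Then $\|x\|_Q$ is the Euclidean length of $\sum_R\mu(R)x(R)\psi(R)$. Put
$$m_I(y)=\sum_{S\in I}m_S(\mu e^G)\ge0,$$
so that $\mathbb E\,m_I=\langle x_I,1\rangle$.

**(I)** We have $1\le\mathbb Ee^{G(R)}\le\sqrt n$. Hence $\sum_I\mathbb E\,m_I\ge1$, which gives $F\ge\varepsilon$. Since $\sum_S|\chi_S^C(R)|\le\nu$, we also have $\sum_I|x_I(R)|\le\nu\sqrt n\le\nu^2$.

**(II)** The function $m_I$ is locally Lipschitz. It and its gradient grow at most exponentially. On the measurable set of $y$ for which the chain equals a given $C$, it coincides with the smooth function
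$$\sum_R\mu(R)\,e^{y\cdot\psi(R)}\sum_{S\in I}\chi_S^C(R).$$
Two locally Lipschitz functions that agree on a measurable set have the same gradient almost everywhere on that set. Gaussian integration by parts therefore gives
$$\sum_R\mu(R)x_I(R)\psi(R)=\mathbb E\,\nabla m_I=\mathbb E[y\,m_I].$$
So there is a unit vector $\omega_I$ with
$$\|x_I\|_Q=\mathbb E[(y\cdot\omega_I)\,m_I]\le\beta\,\mathbb E\,m_I+\mathbb E[(y\cdot\omega_I-\beta)_+\,m_I].$$

By Jensen's inequality, $\mathbb E\,m_I^2\le\sum_R\mu(R)\,\mathbb Ee^{2G(R)}\le n^2$. Also $\mathbb E(y\cdot\omega_I-\beta)_+^2\le e^{-\beta^2/2}$. By Cauchy–Schwarz, the last term is at most $ne^{-\beta^2/4}=\varepsilon/K$.

Multiplying by $\gamma_I$ and summing gives $\sum_I\gamma_I\|x_I\|_Q\le\beta F+\varepsilon\le(\beta+1)F$. ∎

**Proof of Lemma 6.** Number each list from 1, and pad it to length $2^{h-1}$ by repeating its last entry. Put $\rho_0=0$ in each list. For each list and each dyadic interval $D=(a,b]$ of its positions, define a coordinate
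$$\psi_D(R)=\rho_b(R)-\rho_a(R)\ge0.$$
There are $h$ dyadic lengths. Within one list, the coordinates of one length sum to at most $\delta$, so their squares sum to at most $\delta^2$. Hence $|\psi(R)|^2\le Jh\delta^2$, and
$$Q^*(R,R')=\frac{B}{Jh\delta^2}\,\psi(R)\cdot\psi(R')$$
belongs to $\mathcal Q$.

Every initial segment of a list is a disjoint union of at most $h$ dyadic intervals. So each $\rho_a$ is a sum of at most $h$ distinct coordinates of $\psi$. By Cauchy–Schwarz,
$$|\langle x,\rho_a\rangle|\le\sqrt h\,\Big|\sum_R\mu(R)x(R)\psi(R)\Big|=\delta h\sqrt{J/B}\;\|x\|_{Q^*}.\qquad∎$$

**Proof of Lemma 8.** We define recursively a set $Z(W)\in\mathcal L$ that agrees with $S$ on $W$. If $|W|\le2k$, let $Z(W)$ be the incumbent of the pattern $(W,S\cap W)$.

Suppose that $|W|>2k$ and $|W\cap S|\ge|W\setminus S|$. Split $W\cap S$ as evenly as possible into $k+1$ nonempty parts $W_0,\dots,W_k$. Put $X_a=Z(W\setminus W_a)$ and
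$$U_a=(X_0\cap\dots\cap X_{a-1})\cup X_a,\qquad a=1,\dots,k.$$
Every $X_b$ misses $W\setminus S$. The intersection in this formula contains $W_a$, and $X_a$ contains the rest of $W\cap S$. So each $U_a$ agrees with $S$ on $W$.

Submodularity gives
$$g(U_a)+g(X_0\cap\dots\cap X_a)\le g(X_0\cap\dots\cap X_{a-1})+g(X_a).$$
Summing over $a$ and using $g\ge0$, we obtain $\sum_{a=1}^kg(U_a)\le\sum_{a=0}^kg(X_a)$. Let $Z(W)$ be the best of the $U_a$, found by comparisons. Then
$$g(Z(W))\le q\,\max_a g(X_a).\tag{7}$$

If instead $|W\cap S|<|W\setminus S|$, split $W\setminus S$ and exchange unions with intersections. The same argument gives (7).

Each part has at least $|W|/(4(k+1))$ elements. The recursion from $W=V$ therefore has depth at most $H$, and it makes $(k+1)^{O(H)}$ comparisons.

Finally, $Z(V)=S$. Starting there, repeatedly pass to a set $X_a$ of largest value until an incumbent is reached. By (7), this sequence has the required properties. ∎
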